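# Every credal set is a marginal of the conjunction of three possibility distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized p-boxes and Neumaier's clouds are conjunctions of two possibility distributions. We show that a third distribution, followed by marginalization, gives all credal sets: every non-empty, weakly closed, convex set of probabilities on a Polish space is exactly a marginal of the conjunction of three possibility distributions. For a coherent lower probability on a finite space, the variable that is marginalized out can be taken finite. Two distributions do not suffice, even approximately, on three outcomes. On finite spaces, we also show that every consistent cloud has an outer approximating random set that overestimates upper expectations of non-negative functions by a factor of at most 2. This constant is optimal. For arbitrary consistent pairs of possibility distributions on $n$ points, the worst-case factor is of order $\log n$.

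**Keywords.** Credal sets, possibility distributions, clouds, p-boxes, random sets, conjunction, marginalization.

## 1 Introduction

Closed convex sets of probabilities, or credal sets, are the general model of imprecise probability [15]. Applications mostly rely on simpler models, so it matters what these can express.

Destercke, Dubois and Chojnacki [8, 9] arranged the simpler models in a hierarchy. Generalized p-boxes and clouds [14] are both obtained by intersecting the credal sets of two possibility distributions. The former are random sets, whereas the latter need not even be 2-monotone. They proposed inner and outer approximations of clouds, and asked what becomes of these models under fusion, marginalization and propagation. Miranda, Troffaes and Destercke [12] later studied when the conjunction of two possibility measures is coherent, or is again a possibility measure.

We show that the hierarchy collapses under conjunctive fusion and marginalization, and we locate the exact point at which it does.

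- **Three distributions give everything.** Every credal set on a Polish space is a marginal of the conjunction of three upper semicontinuous possibility distributions (Theorem 2). On finite spaces, we characterize the credal sets for which a finite auxiliary variable suffices. They include all those defined by lower probabilities (Theorem 1).
- **Two do not.** Their marginals stay at a fixed distance from a set of probability intervals on three outcomes, however large the finite auxiliary space is. The same holds for upper semicontinuous distributions on compact metric spaces (Theorem 3).
- **Two stay close to random sets.** A consistent cloud on a finite space has an outer approximating random set whose upper expectations of non-negative functions are at most twice the exact ones. For a consistent pair on $n$ points the factor is $O(\log n)$ (Theorem 4). The constant and the order are both optimal (Theorem 5).

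Section 2 recalls the models and the closest earlier results. Section 3 treats three possibility distributions, and Section 4 treats two. One analytic proof is deferred to the appendix.

## 2 Preliminaries

All spaces are Polish, and all functions and probabilities are Borel. A *credal set* is a non-empty convex set of probabilities that is closed under weak convergence. We write $\overline E$ for its upper expectation, and $\overline P,\underline P$ for its upper and lower probabilities.

### 2.1 Random sets

On a finite space, a non-empty random set $\Gamma$ induces $Pl(A)=\Pr(\Gamma\cap A\ne\emptyset)$ and $Bel(A)=\Pr(\Gamma\subseteq A)$ [7]. Its credal set is $\mathcal P_\Gamma=\{P:P\le Pl\}$, whose upper expectation of $g$ is $\mathbb E\max_{x\in\Gamma}g(x)$. Every plausibility function is a *2-alternating capacity*: a monotone set function $\nu$ with $\nu(\emptyset)=0$ and
$$\nu(A\cup B)+\nu(A\cap B)\le\nu(A)+\nu(B).$$

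We call $\Gamma$ a *$C$-approximation* of a credal set $\mathcal P$ if
$$\mathcal P\subseteq\mathcal P_\Gamma\qquad\text{and}\qquad \mathbb E\max_{x\in\Gamma}g(x)\le C\,\overline E(g)\quad\text{for all }g\ge0.$$
This implies $\overline P\le Pl\le C\overline P$, and the property is preserved when both models are propagated through a map. Montes, Miranda and Vicig [13] compute outer approximating belief functions by optimization. Our concern is the worst-case value of $C$.

### 2.2 Possibility distributions, p-boxes and clouds

A possibility distribution is a function $\pi:X\to[0,1]$ with supremum 1. It encodes the family [4]
$$\mathcal P_\pi=\{P:\ P(\pi\le\alpha)\le\alpha\ \text{ for all }\alpha\in[0,1]\}.$$
Replacing $\{\pi\le\alpha\}$ by $\{\pi<\alpha\}$ gives the same family. Hence $\mathcal P_\pi$ is closed when $\pi$ is upper semicontinuous (usc).

The *conjunction* of several models is the intersection of their families. It is *consistent* if it is non-empty. A *cloud* is a conjunction $\mathcal P_\pi\cap\mathcal P_{1-\delta}$ with $\delta\le\pi$. A *generalized p-box* on a finite space consists of bounds $\alpha_i\le P(A_i)\le\beta_i$ on nested sets. It is both a cloud and a random set [8]. *Probability intervals* [5] are bounds on singletons.

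### 2.3 Marginals of conjunctions

**Definition 1.** Possibility distributions $\pi_1,\dots,\pi_d$ on $Y\times Z$ *represent* a set $\mathcal K$ of probabilities on $Y$ *over $Z$* if $\mathcal K$ is the set of $Y$-marginals of the members of $\mathcal P_{\pi_1}\cap\dots\cap\mathcal P_{\pi_d}$.

This covers propagation through a map, since the distributions may vanish outside its graph.

Without the auxiliary space $Z$, exponentially many distributions can be necessary. Let $|Y|=n$ be even, and require $P(A)\ge1/4$ whenever $|A|=n/2$. Each of these inequalities defines a facet. The cuts of one possibility distribution are nested, so they supply at most one of these facets. At least $\binom n{n/2}$ distributions are therefore needed.

The closest universality result that we know is due to De Loera and Onn [6]. They obtain every rational polytope from a three-way transportation polytope by erasing coordinates. The erased coordinates carry mass, so in probabilistic terms their representation requires conditioning (see Section 3.4). Definition 1 allows no mass to be discarded, and Theorem 2 is not restricted to polytopes or to finite dimension.

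Couplings with prescribed marginals are our intermediate model. They already occur in Chateauneuf's description of the conjunction of two belief functions [2]. Their upper probability is studied by Côté and Wang [3].

## 3 Conjunctions of three possibility distributions

Let $G=\{0,1\}^J$, where $J$ is either $\{1,\dots,r\}$ or the set of all positive integers. We write $\oplus$ for coordinatewise addition modulo 2, and $\eta$ for the law of independent fair bits on $G$.

### 3.1 Prescribed marginals as a conjunction

A possibility distribution imposes only a stochastic inequality. However, such inequalities become equalities when they bear on variables with a constant sum and the means match. This is the situation studied in joint mixability [16]. We combine it with the one-time pad of cryptography, which hides the dependence between the marginals.

**Proposition 1.** *Let $\mu_1,\mu_2,\mu_3$ be laws on $G$. There are usc possibility distributions $\pi_1,\pi_2,\pi_3$ on $G^6$, whose points are written $(a_1,a_2,a_3,k_1,k_2,k_3)$, such that:*

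1. *under every member of their conjunction, each $a_i$ has law $\mu_i$;*
2. *if a law $\gamma$ on $G^3$ has marginals $\mu_1,\mu_2,\mu_3$, then $\gamma\otimes\eta^{\otimes3}$ belongs to their conjunction.*

**Proof of Proposition 1.** Read indices cyclically in $\{1,2,3\}$, and set
$$w_i=a_i\oplus k_i,\qquad \varphi_i=\sum_{j\in J}5^{-(3j+i)}\big(w_i(j)+2k_{i+1}(j)\big),\qquad V_i=\varphi_i-\varphi_{i-1}.$$
Then $V_1+V_2+V_3=0$ everywhere.

The variable $V_i$ is a continuous function of $(w_i,k_i,k_{i+1},w_{i-1})$, and this function is injective. Indeed, if two quadruples first give different digits at position $p$, that position contributes at least $5^{-p}$ to the difference, and all later positions together contribute at most $\frac34 5^{-p}$. By compactness the inverse is continuous. Thus the law of $V_i$ determines the law of $a_i=w_i\oplus k_i$.

Under $\gamma\otimes\eta^{\otimes3}$, the variables $a_i,k_i,k_{i+1},w_{i-1}$ are independent, with laws $\mu_i,\eta,\eta,\eta$. So the cumulative distribution $F_i$ of $V_i$ is the same for all $\gamma$ with the given marginals. Define $\pi_i=F_i(V_i)$. This function is usc and attains 1. Claim 2 is the usual inequality $\Pr(F(V)\le\alpha)\le\alpha$ for a variable $V$ with cumulative distribution $F$.

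Now let $P$ belong to the conjunction. For every real $t$,
$$P(V_i\le t)\le P\big(\pi_i\le F_i(t)\big)\le F_i(t).$$
Hence $E_PV_i\ge\int t\,dF_i(t)$, with equality only if $V_i$ has cumulative distribution $F_i$ under $P$. Summed over $i$, both sides are zero. All three inequalities are therefore equalities, which proves claim 1. ∎

**Definition 2.** A *coupling representation* of $\mathcal K$ consists of a closed set $R\subseteq Y\times G\times G$ and a law $\mu$ on $G$ with the following property. The set $\mathcal K$ consists exactly of the laws of $y$, where $(y,a,b)$ ranges over the random elements of $R$ such that $a$ and $b$ both have law $\mu$.

**Proposition 2.** *A credal set that has a coupling representation is represented over $G^6$ by three usc possibility distributions.*

**Proof of Proposition 2.** Apply Proposition 1 with $\mu_1=\mu_2=\mu$ and with a point mass for $\mu_3$. On $Y\times G^6$, consider the usc functions $\pi_i'=1_R(y,a_1,a_2)\,\pi_i$.

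A member of their conjunction gives probability zero to $\{\pi_i'=0\}$. So $(y,a_1,a_2)\in R$ and $\pi'_i=\pi_i$ almost surely, and claim 1 shows that the law of $y$ lies in $\mathcal K$.

Conversely, take any $(y,a,b)$ as in Definition 2. Set $(a_1,a_2)=(a,b)$, let $a_3$ be the prescribed constant, and adjoin independent uniform $k_1,k_2,k_3$. By claim 2, the resulting law belongs to the conjunction. In particular the conjunction is non-empty, which forces $\sup\pi_i'=1$. ∎

### 3.2 Finite auxiliary spaces

**Theorem 1.** *For a credal set $\mathcal K$ on a finite space $Y$, the following are equivalent.*

- *(a) $\mathcal K$ is defined by finitely many inequalities $E_pg_j\le\beta_j$, with integer-valued functions $g_j$ and real bounds $\beta_j$.*
- *(b) $\mathcal K$ is represented over a finite space by finitely many possibility distributions.*
- *(c) $\mathcal K$ is represented over a finite space by three possibility distributions.*
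- *(d) $\mathcal K$ is the image, under a map, of the conjunction of two generalized p-boxes on a finite space.*

*In particular, all four hold for the credal set of any coherent lower probability on $Y$.*

**Proof of Theorem 1.** Clearly (c) implies (b). The conjunctions in (b) and (d) are defined by inequalities with coefficients in $\{0,\pm1\}$. Fourier–Motzkin elimination keeps the coefficients rational, so each of (b) and (d) implies (a).

Assume (a). It suffices to find a coupling representation with $G$ finite. Proposition 2 then gives (c). We also get (d): on $R$, prescribing the law of $a$ is a generalized p-box with equal lower and upper bounds, for any ordering of the values of $a$, and the same is true of $b$.

*Step 1: convex hulls of rational points.* Suppose that $\mathcal K=\operatorname{conv}(q_1,\dots,q_r)$, where all numbers $q_i(y)$ are multiples of $1/N$ and $N\ge2$. Choose maps $c_i:\mathbb Z_N\to Y$ that send the uniform law to $q_i$. Let $\Omega=\mathbb Z_N^r$, with unit vectors $e_i$ and uniform law $\mu$. Put
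$$R=\{(c_i(a_i),\,a,\,a+e_i):\ a\in\Omega,\ 1\le i\le r\}.$$
Let $(y,a,b)$ be a random element of $R$ with $a$ and $b$ uniform, and let $Q_i(t)=\Pr(b=a+e_i,\ a_i=t)$. Only moves in direction $i$ change coordinate $i$, so
$$0=\Pr(b_i=t)-\Pr(a_i=t)=Q_i(t-1)-Q_i(t).$$
Thus $Q_i$ is a constant $\lambda_i/N$, and $y$ has law $\sum_i\lambda_iq_i\in\mathcal K$. Conversely, any weights $\lambda_i$ are realized by choosing the direction with these probabilities, independently of a uniform $a$.

*Step 2: real bounds.* Let $v_1,\dots,v_r$ be the vertices of $\mathcal K$, and fix an integer $M\ge\max_j|\beta_j|$. Consider all tuples $(q_1,\dots,q_r,\beta')$ in which the $q_i$ are probabilities, $E_{q_i}g_j\le\beta'_j$ for all $i,j$, and $|\beta_j'|\le M$. They form a polytope with rational vertices. Therefore
$$(v_1,\dots,v_r,\beta)=\sum_l\theta_l\,(q_1^l,\dots,q_r^l,\beta^l)$$
is a convex combination, with positive weights, of rational tuples of this kind.

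Let $\mathcal K_l=\operatorname{conv}(q^l_1,\dots,q^l_r)$. The convex set $\sum_l\theta_l\mathcal K_l$ contains every $v_i$ and satisfies every inequality in (a). It is thus equal to $\mathcal K$.

Apply Step 1 to each $\mathcal K_l$, on disjoint sets $\Omega_l$. Let $R$ be the union of the resulting relations, and let $\mu$ spread mass $\theta_l$ uniformly over $\Omega_l$. No move leaves its set $\Omega_l$, so the resulting laws of $y$ form exactly $\sum_l\theta_l\mathcal K_l$. Finally, embed $\bigcup_l\Omega_l$ in a finite $G$. ∎

**Example 1.** Give each of three outcomes the probability interval $[0,1/2]$. The vertices of this credal set are the uniform laws on pairs, so Step 1 applies with $N=2$ and $r=3$. The set $R$ consists of the 24 directed edges of a cube. An edge in direction $i$ is labelled by one or the other outcome of the $i$-th pair, according to its orientation. The two p-boxes state that the tail and the head of the edge are uniform.

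The class in (a) is closed under consistent conjunction and under images. It contains the credal sets of possibility distributions, generalized p-boxes, clouds, random sets and 2-monotone capacities. Each of these five families includes the possibility distributions. Hence **on finite spaces, all five families have the same closure under conjunction and marginalization**, namely the class in (a).

### 3.3 Arbitrary credal sets

The preceding construction uses one coordinate per vertex. For general credal sets we use one coordinate per constraint instead. If $z$ and $z'$ have the same integrable law and $z'-z\ge g(y)$, then $\mathbb Eg(y)\le0$.

It is known that a mean-zero variable can be written, in law, as a difference of two identically distributed variables. See Kwapień's theorem [1] and Whitmeyer [17]. There, the common law depends on the variable. We need a single law that serves every member of $\mathcal K$ and countably many constraints at once. The next proposition provides it.

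**Proposition 3.** *Let $\sigma_1,\sigma_2,\ldots$ be positive. There is a product law $\Lambda=\bigotimes_j\Lambda_j$ on $\mathbb R^{\mathbb N}$, each factor having a positive density and a finite first moment, with the following property. For every random sequence $S$ such that*
$$\mathbb E\exp\Big(\sum_j|S_j|/\sigma_j\Big)\le\frac43,\tag{1}$$
*there is a law $\rho$ such that $S+T$ has law $\Lambda$ whenever $T$ has law $\rho$ and is independent of $S$.*

The proof is given in the appendix.

**Theorem 2.** *Every credal set $\mathcal K$ on a Polish space $Y$ is represented over $[0,1]$ by three usc possibility distributions.*

**Proof of Theorem 2.** *Step 1: countably many constraints.* By separation, each probability $p\notin\mathcal K$ admits a continuous $g:Y\to[-1,1]$ with $E_pg>0\ge\overline E(g)$. The space of probabilities on $Y$ is separable and metrizable. So countably many of the open sets $\{p:E_pg>0\}$ cover the complement of $\mathcal K$. List the corresponding functions, together with the zero function, as $g_1,g_2,\ldots$, repeating each infinitely often. With $\varepsilon_j=1/j$,
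$$\mathcal K=\{p:E_pg_j\le0\text{ for all }j\}=\{p:E_pg_j\le\varepsilon_j\text{ for all }j\}.\tag{2}$$

*Step 2: the relation.* Take $\Lambda$ from Proposition 3, with $\sigma_j=2^{j+1}/\varepsilon_j$. Let $J$ be infinite, and split it into infinitely many infinite blocks. For $a\in G$, read block $j$ as the binary expansion of a number in $[0,1]$. Let $z_j(a)\in[-\infty,\infty]$ be the quantile of $\Lambda_j$ at that number. Each $z_j$ is continuous, and $z=(z_j)_j$ sends $\eta$ to $\Lambda$. The set
$$R=\{(y,a,b):\ z_j(b)\ge z_j(a)+g_j(y)-\varepsilon_j\ \text{ for all }j\}$$
is closed. We show that $(R,\eta)$ is a coupling representation of $\mathcal K$.

If $(y,a,b)$ is a random element of $R$ with $a,b$ of law $\eta$, then $z_j(a)$ and $z_j(b)$ have the same finite mean. So $\mathbb Eg_j(y)\le\varepsilon_j$ for all $j$, and the law of $y$ lies in $\mathcal K$ by (2).

*Step 3: every $p\in\mathcal K$ is obtained.* Let $y_0,y_1,\ldots$ be independent with law $p$. Following Loynes' construction of a stationary queue [11], put
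$$S_j=\sup_{n\ge0}\sum_{i=1}^n\big(g_j(y_i)-\varepsilon_j\big),\qquad S'_j=\sup_{n\ge0}\sum_{i=0}^{n-1}\big(g_j(y_i)-\varepsilon_j\big).$$
The sequences $S$ and $S'$ are non-negative and have the same joint law. Moreover,
$$S_j'\ge S_j+g_j(y_0)-\varepsilon_j.\tag{3}$$

Since $|g_j|\le1$ and $E_pg_j\le0$, Hoeffding's lemma gives $E_pe^{\theta g_j}\le e^{\theta^2/2}$ for $\theta\ge0$. In particular, $E_pe^{2\varepsilon_j(g_j-\varepsilon_j)}\le1$. The maximal inequality for non-negative supermartingales then yields $\Pr(S_j>t)\le e^{-2\varepsilon_jt}$. Hence
$$\mathbb Ee^{\varepsilon_jS_j/2}\le1+\frac{\varepsilon_j}2\int_0^\infty e^{-3\varepsilon_jt/2}\,dt=\frac43.$$
By convexity of the exponential,
$$\mathbb E\exp\Big(\sum_jS_j/\sigma_j\Big)\le\sum_j2^{-j}\,\mathbb Ee^{\varepsilon_jS_j/2}\le\frac43.$$

Thus (1) holds. Take $T$ as in Proposition 3, independent of all the $y_i$. Both $S+T$ and $S'+T$ have law $\Lambda$. Apply the cumulative distributions of the $\Lambda_j$ to their coordinates and take binary digits. This gives $a$ and $b$, both of law $\eta$, with $z(a)=S+T$ and $z(b)=S'+T$. By (3), $(y_0,a,b)\in R$ almost surely, and $y_0$ has law $p$.

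Proposition 2 now represents $\mathcal K$ over $G^6$. Identify $G^6$ with the Cantor set in $[0,1]$, and extend the three distributions by zero. They remain usc. ∎

**Remark 1.** If $Y$ is compact, a consistent conjunction of usc distributions on $Y\times[0,1]$ is compact and convex, and so is its marginal. In that case, such marginals are exactly the credal sets on $Y$.

### 3.4 A note on size

The auxiliary space in Theorem 1 can be very large. If one conditioning is allowed, Proposition 1 and the theorem of De Loera and Onn [6] give polynomial size.

We use that theorem in the following form. Given a bounded set $\{v\ge0:Av=b\}$ with integer data, one can construct in polynomial time a three-way array format, a set of allowed cells, plane sums in the three directions, and a distinguished cell for each coordinate of $v$. Reading the distinguished cells maps the non-negative arrays with these plane sums, supported on the allowed cells, bijectively onto the given set.

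**Proposition 4.** *Let a credal set $\mathcal K$ on a finite space $Y$ be given by finitely many rational linear inequalities. One can construct in polynomial time three possibility distributions on a finite space, an event $D$ and a map $f:D\to Y$ with the following property. All members $P$ of the conjunction give $D$ the same positive probability, and $\mathcal K$ is the set of laws of $f$ under the $P(\cdot\mid D)$.*

**Proof of Proposition 4.** Add slack variables and apply the theorem just stated. All feasible arrays have the same total $M$. Divided by $M$, they are the laws with three prescribed marginals that are supported on the allowed cells. Embed the three index sets in a smallest possible $G$, so that $|G|^6$ is polynomial. Apply Proposition 1, and set the distributions to zero wherever $(a_1,a_2,a_3)$ is not allowed. Let $D$ be the event that $(a_1,a_2,a_3)$ is the distinguished cell of some $y\in Y$, and let $f$ return that $y$. Then $P(D)=1/M$, and the conditional laws of $f$ are the members of $\mathcal K$. ∎

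## 4 Conjunctions of two possibility distributions

Unless stated otherwise, $X$ is now finite, and $\mathcal P=\mathcal P_\pi\cap\mathcal P_{1-\delta}$ is consistent. We assume $\delta\le\pi$ only when we speak of clouds. Let $L$ consist of $0$, $1$ and the values of $\delta$ and $\pi$. Then $\mathcal P$ is defined by
$$P(\pi\le t)\le t,\qquad P(\delta\ge s)\le1-s\qquad(s,t\in L).\tag{4}$$
For a subset of $[0,1]$, the notation $|\cdot|$ means Lebesgue measure.

### 4.1 Exact upper expectations

**Definition 3.** A *window* is an interval $W=[s,t]$ with $s,t\in L$ such that every $x\in X$ satisfies $\delta(x)\ge s$ or $\pi(x)\le t$. It *covers* $x$ if both inequalities hold.

Under this condition, $1_{\{\pi\le t\}}+1_{\{\delta\ge s\}}-1$ is the indicator of the covered points. By (4), every $P\in\mathcal P$ satisfies
$$P(\{x:W\text{ covers }x\})\le t-s.\tag{5}$$
In particular, the condition itself forces $s\le t$. An interval with endpoints in $L$ that contains a window is again a window, and covers at least the same points.

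The next formula is an analogue of the covering duality for two prescribed marginals [10].

**Proposition 5.** *For $g\ge0$,*
$$\overline E(g)=\min\Big\{\sum_W\omega_W|W|:\ \omega\ge0,\ \sum_{W\text{ covers }x}\omega_W\ge g(x)\text{ for all }x\Big\}.\tag{6}$$
*For an event $A$, $\overline P(A)$ is the least measure of a union of windows that together cover all points of $A$.*

**Proof of Proposition 5.** By (5), $\overline E(g)$ is at most the right side of (6). Linear programming duality gives $\lambda_t,\lambda'_s\ge0$ and $c\in\mathbb R$ such that
$$g\le\sum_t\lambda_t1_{\{\pi\le t\}}+\sum_s\lambda'_s1_{\{\delta\ge s\}}-c,\qquad \overline E(g)=\sum_t\lambda_tt+\sum_s\lambda'_s(1-s)-c.$$
Both relations are preserved if we add $\tau\ge0$ to $\lambda_1$ and to $\lambda'_0$, and $2\tau$ to $c$. They are also preserved if we increase $\lambda_0$ or $\lambda_1'$. We may therefore assume that $\sum_t\lambda_t=\sum_s\lambda'_s=c$.

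Let $t(r)$ and $s(r)$ be the non-decreasing, right-continuous step functions on $[0,c)$ that take the values $t$ and $s$ on intervals of lengths $\lambda_t$ and $\lambda'_s$. Fix $x$. The inequality $\pi(x)\le t(r)$ holds on a final segment $[r_1,c)$, and $\delta(x)\ge s(r)$ holds on an initial segment $[0,r_2)$. The dual inequality reads
$$r_2-r_1\ge g(x)\ge0.$$
So the two segments exhaust $[0,c)$. As this holds for all $x$, every $W(r)=[s(r),t(r)]$ is a window. It covers $x$ for $r\in[r_1,r_2)$, and $\int_0^c|W(r)|\,dr=\overline E(g)$. This proves (6).

Now take $g=1_A$. For each $\theta\in[0,1)$, the windows $W(r)$ with $r\in(\theta+\mathbb Z)\cap[0,c)$ cover $A$. Their total length has average $\overline P(A)$ over $\theta$, so it is at most $\overline P(A)$ for some $\theta$. Conversely, if some windows cover $A$, the connected components of their union are also windows that cover $A$. By (5), this union has measure at least $\overline P(A)$. ∎

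### 4.2 Two distributions do not represent every credal set

**Theorem 3.** *Let $X$ be a compact metric space, for instance a finite one, and let $f$ be a continuous map from $X$ to a finite space $Y$. Let $\mathcal K$ be the image under $f$ of a consistent conjunction of two usc possibility distributions. Then there is a random set $\Gamma$ on $Y$ such that*
$$\mathcal K\subseteq\mathcal P_\Gamma\qquad\text{and}\qquad Pl(\{y\})=\overline P_{\mathcal K}(\{y\})\quad\text{for all }y\in Y.$$
*Consequently,*
$$\sum_{y\in Y}\big(\underline P_{\mathcal K}(\{y\})+\overline P_{\mathcal K}(\{y\})\big)\ge2.\tag{7}$$

**Proof of Theorem 3.** First let $X$ be finite. By Proposition 5, each $f^{-1}(y)$ is covered by windows whose union $U_y$ has measure $\overline P_{\mathcal K}(\{y\})$. Put $\Gamma=\{y:u\in U_y\}$, where $u$ is uniform on $[0,1]$. The same proposition gives
$$Pl(A)=\Big|\bigcup_{y\in A}U_y\Big|\ge\overline P_{\mathcal K}(A)\qquad(A\subseteq Y).$$
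Taking $A=Y$ shows that $\Gamma$ is almost surely non-empty.

For compact $X$, replace each distribution $\pi_i$ by $\min\{1,\,2^{-N}(\lfloor2^N\pi_i\rfloor+1)\}$. These functions are usc and decrease to $\pi_i$. Their conjunctions are compact and decrease to the given conjunction. Hence the upper probabilities of the open and closed sets $f^{-1}(y)$ converge. Each rounded model becomes finite when we identify points at which $f$ and both distributions agree. Take a limit point of the laws of the resulting random sets on $Y$.

Finally, the left side of (7) is at least
$$\sum_y\big(Bel(\{y\})+Pl(\{y\})\big)=\Pr(\#\Gamma=1)+\mathbb E\,\#\Gamma\ge2.\qquad∎$$

For the probability intervals of Example 1, the sum in (7) is $3/2$. Any set $\mathcal K$ as in Theorem 3 therefore misses one of their six bounds by at least $1/12$. So **the number three in Theorems 1 and 2 cannot be lowered**, even if limits are allowed.

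**Remark 2.** Theorem 3 also limits the transformation of probability intervals into clouds considered in [8]. Give each of $n$ outcomes the interval $[0,2/n]$, with $n$ even. Every set of $n/2$ outcomes has upper probability 1, so an outer approximating random set almost surely has more than $n/2$ elements. Hence every outer approximating cloud, even one built on a larger finite space, gives some outcome an upper probability above $1/2$ instead of $2/n$.

### 4.3 Approximating clouds and pairs by random sets

**Proposition 6.** *Suppose that each $x$ is assigned a window $W_x$ that covers it, possibly at random, in such a way that every window $W$ satisfies*
$$\mathbb E\,\Big|\bigcup_{x\text{ covered by }W}W_x\Big|\le C\,|W|.\tag{8}$$
*If $u$ is uniform on $[0,1]$ and independent of the assignment, then $\Gamma=\{x:u\in W_x\}$ is a $C$-approximation of $\mathcal P$.*

**Proof of Proposition 6.** By Proposition 5, $Pl(A)=\mathbb E\,|\bigcup_{x\in A}W_x|\ge\overline P(A)$. So $\Gamma$ is almost surely non-empty, and $\mathcal P\subseteq\mathcal P_\Gamma$.

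Write $W^*$ for the union in (8), and let $\omega$ be optimal in (6). If $x\in\Gamma$, then $u\in W^*$ for every $W$ that covers $x$. Hence $\max_{x\in\Gamma}g(x)\le\sum_W\omega_W1_{W^*}(u)$. By (8), the expectation of the right side is at most $C\,\overline E(g)$. ∎

**Theorem 4.**

- *(a) Every consistent cloud on a finite space has a 2-approximation. For rational data, it can be computed in polynomial time.*
- *(b) Every consistent conjunction of two possibility distributions on $n\ge2$ points has an $O(\log n)$-approximation.*

**Proof of Theorem 4.** (a) Draw a single random number $\kappa>0$ with
$$\Pr(\kappa>k)=\frac1{1+k^2}.$$
Give the window $[s,t]$ the cost $t-\kappa s$. Ties occur for only finitely many values of $\kappa$, which we ignore. Let $W_x$ be the cheapest window covering $x$. It exists because $[0,1]$ covers every point.

Fix a window $W=[s_0,t_0]$, and let $[s^+,t^+]$ be the cheapest window containing the number $t_0$. We claim that if $W$ covers $x$, then $W_x=[s,t]$ has $t\le t^+$.

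Suppose that $t>t^+$. Since $s\le\delta(x)\le\pi(x)\le t_0$, the window $W_x$ contains $t_0$. It is therefore more expensive than $[s^+,t^+]$. It is also more expensive than the interval $[s,t^+]$. So the window $[\min(s,s^+),t^+]$ is cheaper than $W_x$. But this window covers $x$, a contradiction.

We now bound $\mathbb E(t^+-t_0)$. For small $\kappa$, comparison with $W$ gives $t^+=t_0$ and $s^+\ge s_0$. As $\kappa$ grows, $s^+$ is non-decreasing and never exceeds $t_0$. Let it jump by $\Delta_i$ at $\kappa=k_i$, so that $\sum_i\Delta_i\le|W|$. The old and new windows have equal cost at $k_i$, so $t^+$ jumps there by $k_i\Delta_i$. Therefore
$$\mathbb E(t^+-t_0)=\sum_i\frac{k_i}{1+k_i^2}\,\Delta_i\le\frac{|W|}2.$$

Passing to the mirror cloud $(1-\pi,1-\delta)$ reflects the windows and replaces $\kappa$ by $1/\kappa$, which has the same law. So the expected overhang to the left of $s_0$ is also at most $|W|/2$. This proves (8) with $C=2$.

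The tie values of $\kappa$ and the points of $L$ divide the range of $(\kappa,u)$ into polynomially many rectangles, on whose interiors $\Gamma$ is constant. This gives the focal sets and their masses in polynomial time.

(b) Arrange $L$ in a balanced binary search tree with $h=O(\log n)$ levels. Let $I_x$ be the closed interval with endpoints $\delta(x)$ and $\pi(x)$, in whichever order they occur. If $\delta(x)\le\pi(x)$, a window covers $x$ exactly when it contains $I_x$. Otherwise, it covers $x$ exactly when it meets $I_x$.

Let $c_x$ be the highest tree node in $I_x$. It lies on the path from the root to every node in $I_x$. Define the *scale* of a window $W$ as $\lfloor\log_2|W|\rfloor$, with value $-\infty$ for length zero. Among the windows covering $x$, choose $W_x$ of least scale. Break ties by least distance to $c_x$, and then by a fixed order.

Fix a window $W=[s,t]$. Every $x$ that it covers has $|W_x|\le2|W|$. If $I_x\subseteq W$, then $W_x$ meets $W$. These windows together occupy measure at most $5|W|$.

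For any other covered $x$, we have $\pi(x)<\delta(x)$, and $I_x$ contains $s$ or $t$. This leaves at most $2h$ possible values of $c_x$. Fix one such value $c$. The corresponding windows $W_x$ that contain $c$ occupy measure at most $4|W|$.

On each side of $c$, these points use at most one window of each scale. Indeed, let $W_x$ and $W_{x'}$ lie on the same side and have the same scale, with $W_x$ at least as close to $c$. Then $W_x$ meets $I_{x'}$, so it covers $x'$. The two distances must thus be equal. By symmetry $W_{x'}$ covers $x$, and the fixed order gives $W_x=W_{x'}$.

Summing a geometric series over the scales, each side contributes at most $4|W|$. So (8) holds with $C=5+24h$. ∎

### 4.4 The factors are optimal

**Theorem 5.** *Call $C$ attainable for a credal set if some 2-alternating capacity $\nu$ satisfies $\overline P\le\nu\le C\overline P$.*

- *(a) For every $N\ge2$, there is a consistent cloud on $3N-2$ points for which every attainable $C$ is at least $2-1/N$.*
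- *(b) If $N=2^D$, there is a consistent pair of possibility distributions on $3N-2$ points for which every attainable $C$ is at least $(D+1)/2$.*

**Proof of Theorem 5.** Let $\mathcal B$ be a family of blocks of consecutive integers in $\{1,\dots,N\}$ that includes all singletons. Take a point $x_B$ for each $B=\{i,\dots,j\}\in\mathcal B$, and further points $b_1,\dots,b_{N-1}$. Define
$$\delta(x_B)=\frac{j-1}N,\quad\pi(x_B)=\frac iN,\qquad\delta(b_i)=\frac{i-1}N,\quad\pi(b_i)=\frac{i+1}N.$$

Since $\pi-\delta\le2/N$, each interval $[(i-1)/N,\,i/N]$ is a window. It covers $A_i=\{x_B:i\in B\}$. By (5),
$$\nu(A_i)\le C/N.\tag{9}$$

Next, partition $\{1,\dots,N\}$ into members of $\mathcal B$. For each block $B=\{i,\dots,j\}$ of the partition, put mass $1/N$ on each of $x_B,b_i,\dots,b_{j-1}$. Then $\pi$ and $1-\delta$ are both uniform on $\{1/N,\dots,1\}$, so this law belongs to $\mathcal P$. Any disjoint blocks can be completed to a partition by singletons. Hence
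$$\nu(\{x_{B_1},\dots,x_{B_k}\})\ge k/N\qquad\text{for pairwise disjoint }B_1,\dots,B_k\in\mathcal B.\tag{10}$$

(a) Let $\mathcal B$ consist of all blocks of size 1 or 2. Then $\delta\le\pi$, and $(A_1\cup\dots\cup A_i)\cap A_{i+1}=\{x_{\{i,i+1\}}\}$. Applying the 2-alternating inequality repeatedly, with (9) and (10), gives
$$C\ge\sum_{i=1}^N\nu(A_i)\ge\nu\Big(\bigcup_iA_i\Big)+\sum_{i=1}^{N-1}\nu(\{x_{\{i,i+1\}}\})\ge1+\frac{N-1}N.$$

(b) Let $\mathcal B$ be the binary tree of dyadic blocks. Put
$$m_B=\nu(\{x_{B'}:B'\supseteq B\})-\nu(\{x_{B'}:B'\supsetneq B\})\ge0,$$
and let $M_d$ be the sum of the $m_B$ at depth $d$. We have $\nu(A_i)=\sum_{B\ni i}m_B$. Averaging (9) over $i$ therefore gives $\sum_d2^{-d}M_d\le C/N$.

Now add the points $x_B$ one at a time, in order of depth. Since $\nu$ is 2-alternating, adding $x_B$ increases $\nu$ by at most $m_B$. By (10), $M_0+\dots+M_d\ge2^d/N$. Multiplying by $2^{-d}$ and summing over $d=0,\dots,D$, we obtain
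$$\frac{D+1}N\le2\sum_d2^{-d}M_d\le\frac{2C}N.\qquad∎$$

**Remark 3.** In the cloud of part (a), the point $x_{\{i,i+1\}}$ has upper probability $1/N$. The outer bound $\min(\pi,1-\delta)$ of [8, 14] gives it $\min(i,N-i)/N$. The inner random set $\{x:\delta(x)<u\le\pi(x)\}$ of [8, 9] gives it plausibility 0. Neither earlier approximation is thus within a constant factor.

## 5 Conclusions

The table summarizes the results for consistent models.

| Model | Worst-case factor of the best outer random set, on $n$ points | Do its marginals give all credal sets? |
|---|---|---|
| Generalized p-box | 1 [8] | No |
| Cloud | **At most 2, tending to 2** | **No** |
| Two possibility distributions | **Of order $\log n$** | **No** |
| Three possibility distributions | Not determined here | **Yes** |

The negative entries refer to finite models, and to usc models on compact metric spaces.

For upper bounds on risks, the failure of 2-monotonicity in finite clouds has a limited cost: a random set can be propagated in their place, with a loss of at most a factor 2. Conjunctive fusion has a much larger effect. After one marginalization, three possibility distributions, or two generalized p-boxes, can produce any coherent lower probability on a finite space.

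Two questions remain open. We do not know whether the polynomial size in Proposition 4 can be achieved without conditioning. We also lack an exact description of the marginals of clouds, for which Theorems 3 and 4 give only necessary conditions.

## Appendix

**Proof of Proposition 3.** *Step 1: a density that dominates all its derivatives.* We construct a bounded, positive, smooth probability density $h$ on $\mathbb R$, with a finite first moment, such that
$$|h^{(n)}|\le h\qquad\text{for all }n\ge0.\tag{11}$$

Choose a non-zero Schwartz function $\psi\ge0$ whose Fourier transform is supported in $[-1,1]$. For example, take the squared modulus of a function whose transform is a smooth bump on $[-1/2,1/2]$. Integrating by parts five times in the Fourier inversion formula for $\psi^{(n)}$ gives
$$|\psi^{(n)}(x)|\le C_1(1+n)^5(1+|x|)^{-5},$$
with $C_1$ independent of $n$ and $x$.

Let $w(x)=(1+|x|)^{-3}$ and $h_0=w*\psi$. The triangle inequality gives
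$$(1+|v|)^{-3}\le\frac{w(x-v)}{w(x)}\le(1+|v|)^3.$$
It follows that $h_0$ lies between two positive multiples of $w$, and that
$$|h_0^{(n)}|=|w*\psi^{(n)}|\le C_2(1+n)^5h_0.$$
For $c$ large enough, $C_2(1+n)^5\le c^n$ for all $n\ge1$. Normalizing $x\mapsto h_0(x/c)$ gives $h$.

Let $\Lambda_j$ have density $\sigma_j^{-1}h(x/\sigma_j)$.

*Step 2: finitely many coordinates.* Let $\Phi_m$ be the density of $\Lambda_1\otimes\dots\otimes\Lambda_m$. For a smooth function $H$ on $\mathbb R^m$, define, in multi-index notation,
$$\|H\|=\sup_{\alpha,\,x}\frac{\sigma^\alpha\,|\partial^\alpha H(x)|}{\Phi_m(x)}.$$
By (11), $\|\Phi_m\|=1$.

Suppose that $\|H\|<\infty$. Then $|\partial^\alpha H|\le\sigma^{-\alpha}\|H\|\sup\Phi_m$. So $H$ and all its derivatives are everywhere equal to their Taylor series. For $s\in\mathbb R^m$, this gives
$$\sigma^\alpha\big|\partial^\alpha H(x-s)-\partial^\alpha H(x)\big|\le\|H\|\,\Phi_m(x)\sum_{\beta\ne0}\frac{|s^\beta|}{\beta!\,\sigma^\beta}=\|H\|\,\Phi_m(x)\Big(e^{\sum_{j\le m}|s_j|/\sigma_j}-1\Big).$$

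Write $S^m=(S_1,\dots,S_m)$, and define
$$(\mathcal D_mH)(x)=H(x)-\mathbb EH(x-S^m).$$
We may differentiate under the expectation, because each derivative of $H$ is bounded. The preceding estimate and (1) give $\|\mathcal D_mH\|\le\|H\|/3$. In particular, $|\mathcal D_m^n\Phi_m|\le3^{-n}\Phi_m$. The series
$$\rho_m=\sum_{n\ge0}\mathcal D_m^n\Phi_m$$
therefore converges uniformly and in $L^1$. It satisfies $|\rho_m-\Phi_m|\le\Phi_m/2$, so $\rho_m>0$. By telescoping,
$$\mathbb E\rho_m(x-S^m)=\rho_m(x)-(\mathcal D_m\rho_m)(x)=\Phi_m(x).\tag{12}$$
Integrating (12) shows that $\rho_m$ is a probability density.

*Step 3: all coordinates.* Integrating out $x_{m+1}$ turns $\Phi_{m+1}$ into $\Phi_m$. By Fubini's theorem, it turns $\mathcal D_{m+1}^n\Phi_{m+1}$ into $\mathcal D_m^n\Phi_m$, and hence $\rho_{m+1}$ into $\rho_m$. Kolmogorov's extension theorem gives a law $\rho$ on $\mathbb R^{\mathbb N}$ with these finite-dimensional densities. If $T$ has law $\rho$ and is independent of $S$, then (12) says that the first $m$ coordinates of $S+T$ have density $\Phi_m$, for every $m$. Thus $S+T$ has law $\Lambda$. ∎
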